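# Sound SDP-Based Barrier Certificate Synthesis over Unbounded Domains Is Complete for Almost All Nonlinear Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barrier certificate proves that a dynamical system never reaches an unsafe state, and it is usually sought by semidefinite programming (SDP). For unbounded domains, Wu et al. gave homogenized sum-of-squares constraints with a tolerance $\epsilon$. These are sound when $\epsilon=0$ and complete when $\epsilon>0$. Neither choice has both properties in general.

We show that, for almost every polynomial system of dimension at least two and degree at least two, sound constraints become complete after a linear increase in the degree of the template. Suppose first that the domain is $\mathbb R^n$, the initial and unsafe sets are bounded and closed at infinity, and the rate $\lambda$ is nonpositive. Then, for almost every vector field, a polynomial certificate of degree $d$ yields a solution of the unchanged constraints with $\epsilon=0$ and degree at most $5d+C$, where $C$ does not depend on $d$. With semialgebraic templates and a sound relaxation of the flow constraint, the same holds for every $\lambda$ and almost every choice of the vector field and of the three sets, bounded or not. An example shows that exceptional systems exist.

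**Keywords:** Safety · Barrier certificates · Semidefinite programming · Homogenization · Zero estimates

## 1 Introduction

Verifying a cyber-physical system often comes down to showing that no solution of a differential equation leads from an initial state to an unsafe one. Reachable sets can rarely be computed, so deductive methods look for an invariant instead. The barrier certificates of Prajna and Jadbabaie [19] describe such an invariant by a single function. For the exponential-type certificates of Kong et al. [11], the conditions on this function are linear inequalities, and sum-of-squares optimization turns the search into an SDP.

This translation can lose certificates. On bounded domains, Putinar's theorem [21] recovers them up to a tolerance, as noted by Wang et al. [24]. Wu, Feng, Gan, Wang, Xia and Zhan [25] extended this to unbounded domains, using the homogenization of Huang, Nie and Yuan [9]. Their constraints are sound with zero tolerance and complete with positive tolerance. A solution with positive tolerance need not prove safety. They therefore compute with zero tolerance, and suggest that this is complete in most cases.

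Generic finite convergence [17] does not justify that suggestion, because it perturbs all coefficients of the polynomial to be certified. Here that polynomial comes from the unknown certificate and may have any degree, while the system has a fixed number of coefficients. Other results for unbounded sets keep a positive perturbation [14] or assume a Slater condition [6]. The rounding method of Henrion, Ibrahim and Magron [8] assumes a direction along which every constraint improves. Converse theorems [22, 13] produce certificates for robustly safe systems, but do not give sum-of-squares proofs on unbounded domains. Xue's recent completeness theorem [26] concerns stochastic systems on compact sets. Closest in spirit is the theorem of Ahmadi and Parrilo [1] that a homogeneous system with a polynomial Lyapunov function has a sum-of-squares one, of possibly higher degree.

We prove that a direction of strict improvement exists generically once the degree is raised. Several ingredients are borrowed. Taking powers of a certificate follows [1]. Correction terms built from Lie derivatives come from the construction of strict Lyapunov functions [4, 16]. Duality between certificates and measures is used in [20]. The linear degree bound adapts the method of zero estimates from transcendence theory [18].

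*Contributions.* Throughout, the dimension and the degree of the vector field are at least two.

1. For nondegenerate vector fields and sets closed at infinity, and under explicit sign and parity conditions, a polynomial certificate of degree $d$ yields a solution of the sound constraints of [25] of degree at most $5d+C$. If $\lambda\ne0$, the tolerance can even be negative. (See Sect. 4.)
2. We replace the sign and parity conditions by conditions of general position. For this we use semialgebraic templates and drop the flow constraint inside the initial and unsafe sets. The encoding has $n+1$ variables, where that of [25] has $n+3$. (See Sect. 5.)
3. We prove that the resulting method is sound and complete for almost every instance, simultaneously for all rates and all degrees of certificates. (See Sect. 6.)

*Organization.* Sect. 2 collects the algebraic tools. Sect. 3 recalls the theorem of [25] and shows where it stops. Sects. 4 and 5 treat polynomial and semialgebraic certificates. Sect. 6 proves genericity, and Sect. 7 concludes.

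## 2 Preliminaries

*Basic Notations.* Let $n\ge2$. We write $L_fp=\langle\nabla p,f\rangle$ for the Lie derivative. A *form* is a homogeneous polynomial. A subset of a real algebraic set $\mathcal M$ is *Zariski dense* if every polynomial vanishing on it vanishes on $\mathcal M$. "Almost every" refers to Lebesgue measure on coefficients.

*Homogenization.* Put $u=\sqrt{1+\|x\|^2}$ and $\iota(x)=(1,x)/u$. The map $\iota$ embeds $\mathbb R^n$ in the hemisphere
$$\mathbb H=\{y=(y_0,\bar y)\in\mathbb R^{n+1}:\|y\|=1,\ y_0\ge0\}.$$
It misses exactly the equator $\mathbb E=\{y_0=0\}$, which we identify with the unit sphere of $\mathbb R^n$. For $\mathcal K=\{g_1\ge0,\dots,g_r\ge0\}$, let $\tilde g_i=y_0^{\deg g_i}g_i(\bar y/y_0)$ and
$$\tilde{\mathcal K}=\{y\in\mathbb H:\tilde g_i(y)\ge0\text{ for all }i\},\qquad \mathcal K_\infty=\tilde{\mathcal K}\cap\mathbb E .$$
The set $\mathcal K$ is *closed at infinity* if $\iota(\mathcal K)$ is dense in $\tilde{\mathcal K}$.

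*Sum-of-Squares Representations.* Let $\mathbf{QM}(\mathcal K)$ consist of the polynomials
$$\sigma_0+\sum_i\sigma_i\tilde g_i+\sigma' y_0+\tau\cdot(\|y\|^2-1),$$
where the $\sigma$'s are sums of squares and $\tau$ is arbitrary. Its elements are nonnegative on $\tilde{\mathcal K}$. Once the degrees of the multipliers are bounded, membership is an SDP.

**Theorem 1 ([21]; [23], [15, Thm. 9.5.3]).** *A polynomial $p$ belongs to $\mathbf{QM}(\mathcal K)$ if it is positive on $\tilde{\mathcal K}$. It also does if it is nonnegative on $\tilde{\mathcal K}$ with finitely many zeros there, and at each zero $y_0$ and all $\tilde g_i$ are positive and the Hessian of $p$ on the sphere is positive definite.*

The next lemma follows by separating the origin from a compact convex hull.

**Lemma 1.** *Let $\Gamma$ be a compact set of linear functionals on a finite-dimensional real space. Either some vector makes all of them positive, or a nonempty finite combination of them with positive weights is zero.*

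*Degree Estimates.* We use two standard facts about irreducible varieties $Y\subseteq\mathbb C^n$.

- **Bézout's inequality** [5, §§7.1, 12.3]. Let $Y$ range over the components of codimension $r$ of $\{p_1=\dots=p_r=0\}$, and let $\ell_Y$ be the length of $\mathbb C[x]/(p_1,\dots,p_r)$ localized at $Y$. Then $\sum_Y\ell_Y\deg Y\le\prod_i\deg p_i$.
- **Chardin's bound** [2]. The restrictions to $Y$ of the polynomials of degree at most $t$ form a space of dimension at most $\deg Y\cdot\binom{t+\dim Y}{\dim Y}$.

## 3 Problem Formulation

*Safety Verification Problems.* Let $\dot x=f(x)$ be a polynomial system of degree $\delta\ge2$, and let $f^\infty$ be the homogeneous part of $f$ of degree $\delta$. The domain is $\mathcal X=\{g^{\mathcal X}_i\ge0\text{ for all }i\}$. The initial set $\mathcal I$ is described by these inequalities together with further ones $g_i^{\mathcal I}\ge0$. The unsafe set $\mathcal U$ is described likewise with $g_j^{\mathcal U}\ge0$. All these polynomials are nonzero, and $\mathcal I$ and $\mathcal U$ are nonempty. The system is *safe* if no trajectory leads from $\mathcal I$ to $\mathcal U$ within $\mathcal X$.

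*Barrier Certificates.* Fix $\lambda\in\mathbb R$ and $\epsilon_e>0$, and put $H_B=\lambda B-L_fB$. A continuously differentiable function $B$ is a *barrier certificate* if
$$B\le0\ \text{ on }\mathcal I,\qquad B\ge\epsilon_e\ \text{ on }\mathcal U,\qquad H_B\ge0\ \text{ on }\mathcal X .\tag{1}$$
Then $e^{-\lambda t}B$ is nonincreasing along trajectories in $\mathcal X$, so the system is safe.

*Templates.* Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, and let $\mathcal S_k=\mathcal P_k+u\,\mathcal P_{k-1}$. Following [25], we call certificates in $\mathcal S_k$ *semialgebraic*. The *degree* of $B$ is the least $k$ with $B\in\mathcal S_k$. The elements of $\mathcal S_k$ are exactly the functions
$$B=u^k\cdot b\circ\iota,\qquad b\in\mathbb R[y],\quad\deg b\le k .$$
We call $b$ the *$k$-representative* of $B$. It is unique as a function on the sphere. The space $\mathcal P_k$ corresponds to the forms of degree $k$.

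The Poincaré compactification of $f$ is the vector field $V$ given by
$$F=\bigl(0,\ y_0^\delta f(\bar y/y_0)\bigr),\qquad \rho=\langle y,F\rangle,\qquad V=F-\rho\,y .$$
It is tangent to the sphere and to $\mathbb E$, and $L_Vy_0=-\rho y_0$. Along a trajectory of $f$, the point $y=\iota(x)$ satisfies $\dot y=u^{\delta-1}V(y)$. Hence
$$H_B=u^{k+\delta-1}\cdot(\mathcal H_kb)\circ\iota,\qquad\text{where}\quad \mathcal H_kb=(\lambda y_0^{\delta-1}-k\rho)\,b-L_Vb .\tag{2}$$
Note that $\mathcal H_k(y_0b)=y_0\mathcal H_{k-1}b$, and that $\mathcal H_kb=-k\rho b-L_Vb$ on $\mathbb E$. Consider the constraints
$$-b+\epsilon\in\mathbf{QM}(\mathcal I),\qquad b-\epsilon_ey_0^k+\epsilon\in\mathbf{QM}(\mathcal U),\qquad \mathcal H_kb+\epsilon\in\mathbf{QM}(\mathcal X).\tag{3}$$
If $b$ is a form of degree $k$, then $\mathcal H_kb$ is the homogenization of $H_B$ in degree $k+\delta-1$. So for polynomial templates, (3) is the system of Wu et al.

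**Theorem 2 ([25, Thm. 5]).** *Let $\mathcal X,\mathcal I,\mathcal U$ be closed at infinity. For $\epsilon=0$, each $B\in\mathcal P_k$ that solves (3) is a barrier certificate. For $\epsilon>0$, each barrier certificate in $\mathcal P_k$ solves (3).*

Neither half extends to the other value of $\epsilon$.

*Example 1.* Let $\epsilon>0$, $\mathcal X=\mathbb R^2$ and $f=(1+x_2^2,0)$. Let $\mathcal I$ and $\mathcal U$ be the unit discs centred at $0$ and $(2+\epsilon_e/\eta,0)$, where $\eta>0$. This system is unsafe. The polynomial $B=\eta(x_1-1)$ satisfies the first two conditions of (1), and $|\mathcal H_1b|<\epsilon$ on $\mathbb H$ for small $\eta$. By Thm. 1, $B$ then solves (3).

*Example 2.* Let $M(x_1,x_2,x_3)$ be the Motzkin form, which is nonnegative but not a sum of squares. Take $\mathcal X=\mathbb R^4$, $f=(0,0,0,-M)$ and $\lambda=0$. Let $\mathcal I$ and $\mathcal U$ be the balls of radius $1/4$ centred at $0$ and $(0,0,0,1)$. Then $\epsilon_e(2x_4-\frac12)$ is a barrier certificate.

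However, (3) with $\epsilon=0$ has no solution in any $\mathcal S_k$. A solution $B$ would have $\partial_4B(a)>0$ at some $a=(0,0,0,t)$ with $\frac14<t<\frac34$. By the third constraint, $H_B=M\,\partial_4B$ would be a sum of squares of analytic functions near $a$. Its lowest Taylor form $\partial_4B(a)\,M$ would then be a sum of squares, which is false.

Some hypothesis on the system is therefore needed. We ask: **for a typical system, does the existence of a certificate imply that the sound constraints are solvable, and in which degree?**

## 4 A Sound and Complete Characterization of Polynomial Barrier Certificates

We look for one function $W$ that satisfies all three inequalities strictly, also at infinity. Adding a small multiple of $W$ to a certificate then does the work of the tolerance $\epsilon$, without affecting soundness.

**Definition 1.** The field $f$ is *nondegenerate at infinity* if (N1) and (N2) hold, and *nondegenerate* if (N3) holds as well.

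- **(N1)** The only real zero of $f^\infty$ is the origin, and $f^\infty$ has no nonconstant polynomial first integral.
- **(N2)** $V$ has finitely many zeros on $\mathbb E$, and its nonconstant trajectories in $\mathbb E$ are Zariski dense in $\mathbb E$.
- **(N3)** All equilibria of $f$ are hyperbolic, and its nonconstant trajectories are Zariski dense in $\mathbb R^n$.

Sect. 6 shows that almost every $f$ is nondegenerate. Below, $C_0,C_1,C_2$ depend only on $n$ and $\delta$, and a number is called *bounded* if it has an upper bound of this kind. For instance, the finite zero sets in (N2) and (N3) have bounded cardinality, since they are defined by equations of bounded degree.

The following zero estimate is what makes the degree bound linear.

**Lemma 2.** *There is $C_0$ with the following property. Let $\mathcal M$ be $\mathbb R^n$ or its unit sphere. Let $L$ be the Lie derivative along a polynomial field of degree at most $\delta+2$ that is tangent to $\mathcal M$. Let $Z\subset\mathcal M$ be a finite set of points with Zariski dense trajectories. Suppose that*

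1. *some polynomial of degree at most $e$ vanishes on $Z$ but not on $\mathcal M$, and*
2. *whenever $g$ vanishes on $Z$ and $\deg g\le e+C_0$, so does $Lg$.*

*Then $Z$ is empty.*

*Proof.* Suppose not. Put $m=\dim\mathcal M$, $\delta'=\delta+2$ and $T=2^{m+1}m^2\,m!$. Choose $g$ of least degree $e_0$ that vanishes on $Z$ but not on $\mathcal M$, so that $1\le e_0\le e$. Put $e_1=e_0+mT\delta'$. We first show that $e_0$ is bounded.

Work on the complexification of $\mathcal M$, which is irreducible. For $0\le i\le m$, let $\mathfrak a_i$ be the ideal of its coordinate ring generated by $g,Lg,\dots,L^{iT}g$. These generators have degree at most $e_1$. If $C_0\ge mT\delta'$, they vanish on $Z$.

At a point $z\in Z$, the local dimensions of the zero sets of $\mathfrak a_0,\dots,\mathfrak a_m$ form a nonincreasing sequence in $\{0,\dots,m-1\}$. Two consecutive terms agree. So $z$ lies on a common irreducible component $Y$ of the zero sets of $\mathfrak a_i$ and $\mathfrak a_{i+1}$, for some $i<m$. Choose one such pair $(i,Y)$ for each $z$.

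Let $\mathfrak p$ be the prime ideal of $Y$ and $\mathcal O$ its local ring. If $L\mathfrak p\subseteq\mathfrak p$, then $g$ would vanish along the analytic trajectory through $z$, contrary to density. So there is $p\in\mathfrak p$ with $Lp\notin\mathfrak p$. By the Leibniz rule, the sets
$$\mathfrak q_j=\{a\in\mathcal O:\ a,La,\dots,L^ja\in\mathfrak p\mathcal O\}$$
are ideals, and $p^j\in\mathfrak q_{j-1}\setminus\mathfrak q_j$ for $j\ge1$. Since $\mathfrak a_{i+1}\subseteq\mathfrak p$, we have $\mathfrak a_i\subseteq\mathfrak q_T$. Thus $\mathcal O/\mathfrak a_i\mathcal O$ has length at least $T$.

Fix $i$ and a codimension $r\in\{1,\dots,m\}$. The chosen $Y$ with these data remain components of the zero set of $r$ generic linear combinations of the generators of $\mathfrak a_i$, and the lengths can only grow. Apply Bézout's inequality, including the equation of the sphere if there is one. It shows that the degrees of these $Y$ sum to at most $2e_1^r/T$.

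The chosen $Y$ cover $Z$. By minimality of $e_0$, a polynomial of degree less than $e_0$ that vanishes on all of them vanishes on $\mathcal M$. The polynomials of degree less than $e_0$ span a space of dimension at least $\binom{e_0-1+m}{m}$ on $\mathcal M$. So Chardin's bound gives
$$\frac{e_0^m}{m!}\le\binom{e_0-1+m}{m}\le m\sum_{r=1}^m\frac{2e_1^r}{T}\,e_0^{m-r}\le\frac{2m^2e_1^m}{T}=\frac{(e_1/2)^m}{m!}.$$
Hence $e_0\le e_1/2$, that is, $e_0\le mT\delta'$.

Now regard $L^jg(z)$ as a polynomial in $z$, in the coefficients of the field, and in the coefficients of a polynomial $g$ of degree at most $mT\delta'$. By Hilbert's basis theorem, there is a bounded $N$ such that its vanishing for $j\le N$ implies its vanishing for all $j$. If also $C_0\ge N\delta'$, then $g$ vanishes along the trajectories through $Z$. This contradicts density. ∎

Next we examine a certificate on the equator.

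**Lemma 3.** *Assume (N1), and let $\mathcal X,\mathcal I,\mathcal U$ be closed at infinity. Let $B$ be a semialgebraic barrier certificate of degree $d$, with $d$-representative $b$. Let $\beta$ and $h$ be the restrictions of $b$ and $\mathcal H_db$ to $\mathbb E$. Then $\beta h\not\equiv0$, and*
$$\beta\le0\text{ on }\mathcal I_\infty,\qquad\beta\ge0\text{ on }\mathcal U_\infty,\qquad h\ge0\text{ on }\mathcal X_\infty .$$

*Proof.* The inequalities follow from (1) and (2) by continuity. As $B$ is not constant, $d\ge1$. Write $B=B_1+uB_2$. Let $P_1$ be the part of degree $d$ of $B_1$, and $P_2$ the part of degree $d-1$ of $B_2$. They are not both zero and have opposite parity, so $\beta=P_1+P_2\not\equiv0$.

On $\mathbb E$ we have $h=-L_{f^\infty}P_1-L_{f^\infty}(\|x\|P_2)$, and the two terms again have opposite parity. If $h\equiv0$, then $P_1$ and $\|x\|^2P_2^2$ are first integrals of $f^\infty$, contrary to (N1). Finally, $\mathbb E$ is a connected analytic manifold, so $\beta h\not\equiv0$. ∎

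These weak inequalities can be made strict.

**Lemma 4.** *Let $f$ be nondegenerate at infinity, and let $A_I,A_U,A_X\subseteq\mathbb E$ be compact. Let $\beta$ be a polynomial of degree at most $d$, where $d\ge1$, and put $h=\mathcal H_d\beta$ on $\mathbb E$. Suppose that*

- *$\beta\le0$ on $A_I$, $\beta\ge0$ on $A_U$, $h\ge0$ on $A_X$, and $\beta h\not\equiv0$;*
- *a polynomial $S$ of degree $s$ is negative on $A_I$ and positive on $A_U$;*
- *$\rho>0$ at the zeros of $V$ in $A_X\cap A_I$, and $\rho<0$ at those in $A_X\cap A_U$.*

*Then, for each odd multiple $k$ of $d$ with $k\ge4d+s+C_1$, some polynomial $w$ of degree at most $k$ satisfies*
$$w<0\text{ on }A_I,\qquad w>0\text{ on }A_U,\qquad\mathcal H_kw>0\text{ on }A_X.\tag{4}$$

*Proof.* Otherwise Lem. 1 gives finite sets $Z_I\subseteq A_I$, $Z_U\subseteq A_U$ and $Z\subseteq A_X$, not all empty, and positive weights such that
$$-\sum_{v\in Z_I}\alpha_vw(v)+\sum_{v\in Z_U}\gamma_vw(v)+\sum_{v\in Z}\mu_v\,\mathcal H_kw(v)=0\qquad\text{whenever }\deg w\le k.\tag{5}$$
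We test (5) with polynomials for which every term is nonnegative, and hence zero.

First let $k=jd$ and $w=\beta^j$. Then $\mathcal H_kw=j\beta^{j-1}h$, and $j$ is odd. So $\beta h$ vanishes on $Z$.

Next let $g$ vanish on $Z$, with $2\deg g+s+\delta+1\le k$. For $w=Sg^2$ the last sum in (5) is zero, so
$$g=0\quad\text{on }Z_I\cup Z_U.\tag{6}$$
For $w=-gL_Vg$, equation (5) now reads $\sum_Z\mu_v(L_Vg)(v)^2=0$. So $L_Vg$ vanishes on $Z$.

Let $Z'=\{v\in Z:V(v)\ne0\}$. If $g_1$ vanishes on $Z'$, the preceding step with $g=\|V\|^2g_1$ shows that $L_Vg_1$ vanishes on $Z'$. For $C_1$ large enough, this applies whenever $\deg g_1\le e+C_0$, where $e=2d+\delta+1\ge\deg(\beta h)$. By (N2) and Lem. 2, $Z'$ is empty.

Thus $Z$ consists of zeros of $V$ and has bounded cardinality. Applying (6) to $g=\prod_{v\in Z}\|\bar y-v\|^2$ gives $Z_I\cup Z_U\subseteq Z$. At $v\in Z$ we have $f^\infty(v)=\rho(v)v$, so $\rho(v)\neq0$ by (N1).

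Finally take $w=-\rho$. Then $\mathcal H_kw=k\rho^2$ on $Z$, and by the third hypothesis every term of (5) is positive. This is a contradiction. ∎

We now pass from the equator to the whole hemisphere. For use in Sect. 5, we allow the flow constraint to be imposed on several pieces of the domain.

**Lemma 5.** *Keep the assumptions of Lem. 3. Let $\mathcal X_1,\dots,\mathcal X_r$ each be described by the inequalities of $\mathcal X$ and possibly further ones. Let $E$ be the set of equilibria of $f$ in their union. If $\lambda\ge0$, assume (N3) and the following.*

**(E)** *If $\lambda>0$, then $E\cap\mathcal I=\emptyset$. If $\lambda=0$, the polynomials describing each $\mathcal X_i$ are positive on $E\cap\mathcal X_i$.*

*Let $k\ge4d+C_2$. Suppose that the $k$-representative of some $W_0\in\mathcal S_k$ satisfies (4) on $\mathcal I_\infty$, $\mathcal U_\infty$ and $\bigcup_i(\mathcal X_i)_\infty$. Then the space*
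$$\mathcal V=\operatorname{span}(W_0,B)+\mathcal P_{k-1}$$
*contains a function $W$ with the following property. For every barrier certificate $B'\in\mathcal S_k$ and every $\eta>0$, the function $B'+\eta W$ solves (3) with $\epsilon=0$, where the third constraint is imposed for each $\mathcal X_i$ in place of $\mathcal X$. If $\lambda\ne0$, it also does so for some $\epsilon<0$.*

*Proof.* Suppose first that $\lambda\neq0$. We claim that the $k$-representative of some $W\in\mathcal V$ satisfies (4) on $\tilde{\mathcal I}$, $\tilde{\mathcal U}$ and $\bigcup_i\tilde{\mathcal X}_i$. If not, Lem. 1 gives a relation like (5) on $\mathcal V$, with points in $\mathbb H$. It suffices to show that all these points lie on $\mathbb E$, because $W_0$ then violates the relation.

For $P\in\mathbb RB+\mathcal P_{k-1}$, the $k$-representative of $P$ is divisible by $y_0$, so the points of $\mathbb E$ contribute nothing. After rescaling the weights by (2), the remaining points give finite sets $Z_I\subseteq\mathcal I$, $Z_U\subseteq\mathcal U$ and $Z\subseteq\bigcup_i\mathcal X_i$ with
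$$-\sum_{x\in Z_I}\alpha_xP(x)+\sum_{x\in Z_U}\gamma_xP(x)+\sum_{x\in Z}\mu_xH_P(x)=0\qquad(P\in\mathbb RB+\mathcal P_{k-1}).\tag{7}$$
We must show that these three sets are empty.

*Case $\lambda<0$.* For $P=B-\epsilon_e/2$, every term of (7) is positive. So there are no terms.

*Case $\lambda>0$.* The choice $P=B$ shows that $Z_U=\emptyset$ and that $H_B$ vanishes on $Z$. Write $uH_B=H_1+uH_2$ with polynomials $H_1,H_2$. Then $H_1^2-u^2H_2^2$ is a polynomial of degree at most $e=2d+2\delta$ that vanishes on $Z$. It is nonzero, because $H_B\not\equiv0$ by Lem. 3 and $u$ is not a rational function.

Let $Z'=\{x\in Z:f(x)\ne0\}$, and let $g_1$ vanish on $Z'$, with $\deg g_1\le e+C_0$. Put $g=\|f\|^2g_1$. For $C_2$ large enough, $g^2$ and $gL_fg$ lie in $\mathcal P_{k-1}$. The choice $P=-g^2$ shows that $g$ vanishes on $Z_I$. The choice $P=-gL_fg$ then shows that $L_fg$ vanishes on $Z$, so $L_fg_1$ vanishes on $Z'$. By (N3) and Lem. 2, $Z'$ is empty, that is, $Z\subseteq E$.

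Now $P=-\prod_{a\in E}\|x-a\|^4$ gives $Z_I\subseteq E$, so $Z_I=\emptyset$ by (E). Finally $P=1$ gives $Z=\emptyset$. This proves the claim.

*Case $\lambda=0$.* Here every $H_W$ vanishes on $E$. We ask instead for (4) with $\iota(E)$ removed from the third set, and for $H_W$ to have zero gradient and positive definite Hessian on $E$. We work in the subspace
$$\mathcal V_0=\{W\in\mathcal V:\nabla W=0\text{ on }E\},$$
for whose elements $H_W$ vanishes to second order on $E$. By (E), each $a\in E$ is a local minimum of $H_B$. So $0=\nabla H_B(a)=-Df(a)^{\mathsf T}\nabla B(a)$, and $B\in\mathcal V_0$ by hyperbolicity.

On a small punctured ball around each $a\in E$, replace the flow functionals by $W\mapsto H_W(x)/\|x-a\|^2$. Add their limits $W\mapsto\frac12\xi^{\mathsf T}\nabla^2H_W(a)\xi$, where $\|\xi\|=1$. The resulting family is compact. If the required $W$ does not exist, Lem. 1 gives (7) for $P\in\mathcal V_0\cap(\mathbb RB+\mathcal P_{k-1})$, now with $Z\cap E=\emptyset$ and with additional Hessian terms.

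These terms are nonnegative for $P=B$. The polynomials $-g^2$ and $-gL_fg$ above vanish to order four on $E$, so they lie in $\mathcal V_0$ and their Hessian terms are zero. The previous argument therefore gives $Z_U=Z=\emptyset$. Then $P=-1$ gives $Z_I=\emptyset$.

By hyperbolicity, for each $a\in E$ there is a symmetric $Q_a$ with $Df(a)^{\mathsf T}Q_a+Q_aDf(a)\prec0$. Hermite interpolation gives a polynomial $P$ of bounded degree with gradient $0$ and Hessian $Q_a$ at each $a$. It makes every Hessian term positive, so there are none. Only points of $\mathbb E$ remain. Adding a polynomial of bounded degree moves $W_0$ into $\mathcal V_0$ without changing its values at those points. This gives a contradiction, so $W$ exists.

*Conclusion.* Let $b'$ be the $k$-representative of $B'$. By closedness at infinity, $-b'$, $b'-\epsilon_ey_0^k$ and $\mathcal H_kb'$ are nonnegative on $\tilde{\mathcal I}$, $\tilde{\mathcal U}$ and $\tilde{\mathcal X}$ respectively. If $\lambda\neq0$, adding $\eta W$ makes them positive on the compact sets concerned. So Thm. 1 applies for $\epsilon=0$ and for small negative $\epsilon$. If $\lambda=0$, the only remaining zeros are those of the third polynomial on $\iota(E)$. Its Hessian there is positive definite, so the second part of Thm. 1 applies by (E). ∎

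We can now answer the question of Sect. 3 for the constraints of [25] themselves.

**Theorem 3.** *Let $\mathcal X,\mathcal I,\mathcal U$ be closed at infinity, and let $f$ be nondegenerate. If $\lambda<0$, nondegeneracy at infinity suffices. Let $B$ be a polynomial barrier certificate of degree $d$. Assume the following.*

1. *$d+\delta$ is odd. This is automatic when $\mathcal X=\mathbb R^n$.*
2. *Some form $S$ of degree $s\equiv d\pmod 2$ is negative on $\mathcal I_\infty$ and positive on $\mathcal U_\infty$.*
3. *$\rho>0$ at the zeros of $V$ in $\mathcal I_\infty$, and $\rho<0$ at those in $\mathcal U_\infty$.*
4. *Condition (E) holds for the single piece $\mathcal X$.*

*Then there are $k$ with $d\le k\le5d+C$, where $C$ depends only on $n,\delta,s$, and a polynomial $W\in\mathcal P_k$, such that the constraints (3) with $\epsilon=0$ are*

- ***sound:*** *every solution is a barrier certificate;*
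- ***complete:*** *$B'+\eta W$ is a solution for every barrier certificate $B'\in\mathcal P_k$ and every $\eta>0$.*

*In particular, the solutions are dense among the barrier certificates in $\mathcal P_k$. If $\lambda\neq0$, each $B'+\eta W$ also solves (3) for some $\epsilon<0$.*

*Proof.* Soundness follows from (2). Take $\beta$ and $h$ from Lem. 3. They are restrictions of forms of degrees $d$ and $d+\delta-1$. If $\mathcal X=\mathbb R^n$, then $h$ is nonzero and nonnegative on $\mathbb E$, so its degree is even. This proves the remark in condition 1.

Put $\varsigma=(-1)^d$ and $A_X=\mathcal X_\infty\cup-\mathcal X_\infty$, and define
$$(A_I,A_U)=\begin{cases}(\mathcal I_\infty\cup-\mathcal I_\infty,\ \mathcal U_\infty\cup-\mathcal U_\infty)&\text{if }\varsigma=1,\\ (\mathcal I_\infty\cup-\mathcal U_\infty,\ \mathcal U_\infty\cup-\mathcal I_\infty)&\text{if }\varsigma=-1.\end{cases}$$
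Under $v\mapsto-v$, the functions $\beta$, $S$ and $\rho$ are multiplied by $\varsigma$, while $h$ and the zero set of $V$ are unchanged. So the hypotheses of Lem. 4 hold.

Let $C'=s+C_1+C_2$, and let $k$ be the least odd multiple of $d$ with $k\ge4d+C'$. If $d\ge C'$, then $k=5d$. Otherwise $k<6d+C'<5d+2C'$. Lem. 4 gives a polynomial $w$ satisfying (4).

Put $w^*(v)=\varsigma w(-v)$. Since $d+\delta$ is odd, $\mathcal H_kw^*(v)=\mathcal H_kw(-v)$. Hence $w^*$ and $w+w^*$ also satisfy (4). All monomials of $w+w^*$ have degrees of the same parity as $k$. So $w+w^*$ agrees on $\mathbb E$ with a form $W_0$ of degree $k$. Apply Lem. 5, noting that now $\mathcal V\subseteq\mathcal P_k$. ∎

*Remark 1.* For $\lambda\ne0$, the sign conditions are necessary for a solution $b$ with $\epsilon<0$. Such a $b$ strictly separates $\mathcal I_\infty$ from $\mathcal U_\infty$. At a zero of $V$ on $\mathbb E$ we have $\mathcal H_kb=-k\rho b$, which forces condition 3. At an equilibrium we have $H_B=\lambda B$, which forces condition 4.

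*Remark 2.* A solution with $\epsilon<0$ still solves (3) with $\epsilon=0$ after any sufficiently small change of its coefficients. So for $\lambda\neq0$ the certificate can be taken to have rational coefficients.

## 5 Trimmed Domains and Semialgebraic Barrier Certificates

Condition 3 of Thm. 3 fails on open sets of data, and the parity conditions restrict the shape of the sets. Two changes remove these restrictions. Semialgebraic templates have no fixed parity at infinity. Moreover, a proof of safety needs the flow inequality only outside $\mathcal I\cup\mathcal U$.

**Definition 2.** The *trimmed domain* consists of the pieces
$$\mathcal X_{ij}=\mathcal X\cap\{-g_i^{\mathcal I}\ge0,\ -g_j^{\mathcal U}\ge0\}.$$

The pieces cover $\mathcal X\setminus(\mathcal I\cup\mathcal U)$. For $B\in\mathcal S_k$, consider
$$-b\in\mathbf{QM}(\mathcal I),\qquad b-\epsilon_ey_0^k\in\mathbf{QM}(\mathcal U),\qquad\mathcal H_kb\in\mathbf{QM}(\mathcal X_{ij})\ \text{ for all }i,j.\tag{8}$$
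Every solution of (3) with $\epsilon=0$ solves (8). The constraints are affine in $b$. By (2), they need no extra variables for $u$ and $1/u$.

**Theorem 4.** *Every solution of (8) satisfies (1) with the flow inequality restricted to $\mathcal X\setminus(\mathcal I\cup\mathcal U)$, and it proves that the system is safe.*

*Conversely, assume that*

- *$\mathcal X,\mathcal I,\mathcal U$ are closed at infinity, and $\mathcal I_\infty\cap\mathcal U_\infty=\emptyset$;*
- *$f$ is nondegenerate, and no $\tilde g^{\mathcal X}_i$, $\tilde g^{\mathcal I}_i$ or $\tilde g^{\mathcal U}_j$ vanishes at a zero of $V$ in $\mathbb H$.*

*Then there is $C$, depending only on $n,\delta,\mathcal I_\infty,\mathcal U_\infty$, such that the following holds for all $\lambda\in\mathbb R$ and $\epsilon_e>0$. If a polynomial or semialgebraic barrier certificate of degree $d$ exists, then there are $k$ with $d\le k\le5d+C$ and $W\in\mathcal S_k$ such that $B'+\eta W$ solves (8) for every barrier certificate $B'\in\mathcal S_k$ and every $\eta>0$.*

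*Proof.* Let $B$ solve (8). The inequalities follow from (2), and they make the closed sets $\mathcal I$ and $\mathcal U$ disjoint. Suppose that a trajectory leads from $\mathcal I$ to $\mathcal U$ within $\mathcal X$. Let $t_2$ be its first time in $\mathcal U$, and $t_1<t_2$ its last earlier time in $\mathcal I$. Then $e^{-\lambda t}B$ is nonincreasing on $[t_1,t_2]$, nonpositive at $t_1$ and positive at $t_2$. This is impossible.

For the converse, the Stone–Weierstrass theorem gives a polynomial $S$ that is negative on $\mathcal I_\infty$ and positive on $\mathcal U_\infty$. At a zero of $V$ in $\tilde{\mathcal X}_{ij}$, all homogenized polynomials describing $\mathcal X_{ij}$ are positive. In particular, such a zero lies outside $\tilde{\mathcal I}\cup\tilde{\mathcal U}$. Hence (E) holds for these pieces. For the same reason, the third hypothesis of Lem. 4 is vacuous for
$$A_I=\mathcal I_\infty,\qquad A_U=\mathcal U_\infty,\qquad A_X=\bigcup_{i,j}(\mathcal X_{ij})_\infty\subseteq\mathcal X_\infty .$$
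Its first hypothesis holds by Lem. 3. Choose $k$ as in the proof of Thm. 3, and take $w$ from Lem. 4. Now apply Lem. 5 with $W_0=u^k\cdot w\circ\iota$. ∎

The argument of Example 2 applies to (8) as well, because $-g^{\mathcal I}$ and $-g^{\mathcal U}$ are positive at the point used there. So the hypotheses on $f$ cannot simply be omitted from either theorem.

## 6 Genericity

It remains to show that the hypotheses hold almost everywhere. The absence of invariant algebraic sets for generic foliations goes back to Jouanolou [10]; see also [3]. We use the following form of it.

**Theorem 5 (Loray and Rebelo [12]).** *For $n\ge3$ and $\delta\ge2$, there is a nonempty open set of homogeneous vector fields of degree $\delta$ on $\mathbb C^n$ for which every regular leaf of the induced foliation is dense in $\mathbb{CP}^{n-1}$.*

**Proposition 1.** *Fix $n,\delta\ge2$ and finitely many nonzero polynomials $g$. For almost every $f$ of degree $\delta$, the field $f$ is nondegenerate and no $\tilde g$ vanishes at a zero of $V$ in $\mathbb H$.*

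*Proof.* We allow complex coefficients. Call a subset of a complex affine space *thin* if it lies in a countable union of proper algebraic subsets. The real points of a thin set have measure zero. Call a line $\mathbb Cx$ *characteristic* if $f^\infty(x)\in\mathbb Cx$.

*Step 1.* Outside a thin set of fields, the following holds.

(∗) If $G$ is a nonzero form, $x\ne0$, and $L_{f^\infty}^jG(x)=0$ for all $j\ge0$, then $\mathbb Cx$ is characteristic.

For $n=2$ this always holds, since $G$ vanishes on only finitely many lines. For $n\ge3$, the fields that violate (∗) with $G$ of a given degree form a constructible set, by Chevalley's theorem. By Thm. 5 this set misses a nonempty open set. So it lies in a proper algebraic subset.

*Step 2.* Let $\mathcal Y$ be the set of pairs $(f,a)$ such that $(1,a)\in\mathbb C^n$ spans a characteristic line. Its $n-1$ equations can be solved for the coefficients of $x_1^\delta$ in $f_2,\dots,f_n$. So $\mathcal Y$ is an affine space of the same dimension as the space of fields. Therefore thin subsets of $\mathcal Y$ project to thin sets, and the projection has finite fibres outside a thin set.

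Use the coordinates $t=1/x_1$ and $z_j=x_j/x_1$ for $j\ge2$, and put $\phi(t,z)=t^\delta f(1/t,z/t)$. If $\phi_1(0,a)\neq0$, the trajectories near $(0,a)$ satisfy
$$t\,\frac{dz_j}{dt}=z_j-\frac{\phi_j(t,z)}{\phi_1(t,z)},\qquad j=2,\dots,n.\tag{9}$$
Let $J$ be the Jacobian of the right side with respect to $z$ at $(0,a)$, and suppose that $J$ has no positive rational eigenvalue. Comparing coefficients gives a formal power series solution with $z(0)=a$. Its coefficients are rational functions on $\mathcal Y$, whose denominators are products of $\phi_1(0,a)$ and of the $\det(iI-J)$ with $i\ge1$. It is the only Puiseux solution with $z(0)=a$. Indeed, the leading term $ct^q$ of a difference of two solutions would satisfy $Jc=qc$.

Consider the example
$$f_1=x_1^\delta,\qquad f_j=x_1^{\delta-2}(x_1^2+2x_1x_j+x_j),\qquad a=(-1,\dots,-1).$$
Here $\phi_1=1$ and $J=-I$, and $z_2=(e^{-t}-1)/t$ is transcendental. An algebraic relation of given degree between $t$ and $z_2$ forces all maximal minors of the coefficient matrix of the corresponding series $t^iz_2^l$ to vanish. In the example, one of these minors is nonzero.

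Hence, outside a thin subset of $\mathcal Y$, we have $\phi_1(0,a)\ne0$, the matrix $J$ has no positive rational eigenvalue, and $z_2(t)$ is transcendental. We may also require that the leading form of no $g$ vanishes at $(1,a)$. Discard the projection of the exceptional set, and do the same in the other $n-1$ coordinate charts.

*Step 3: (N1) and (N2).* By Step 2, there are finitely many characteristic lines, and $f^\infty$ does not vanish on any of them away from $0$. So $f^\infty$ vanishes only at $0$. Also $V$ has finitely many zeros on $\mathbb E$, and no $\tilde g$ vanishes at them.

For $f^\infty=(x_1^\delta,\dots,x_n^\delta)$, the operator $L_{f^\infty}$ raises the degree in each variable that occurs. So it is injective on the forms of each positive degree. This property persists outside a thin set, which gives (N1).

Suppose that a polynomial $p$ vanishes on a nonconstant trajectory in $\mathbb E$ but not on $\mathbb E$. Then $p(v)p(-v)$ agrees on $\mathbb E$ with a nonzero form. The trajectory is the radial projection of a trajectory of $f^\infty$, so this form contradicts (∗). This gives (N2).

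*Step 4: (N3).* Suppose that a nonconstant trajectory of $f$ has Zariski closure $\mathcal C\ne\mathbb C^n$. The ideal of $\mathcal C$ is stable under $L_f$, so its ideal of leading forms is stable under $L_{f^\infty}$. The latter defines a cone of dimension $\dim\mathcal C$. By (∗), this cone consists of characteristic lines. So $\mathcal C$ is a curve. A branch of $\mathcal C$ at infinity gives an algebraic Puiseux solution of (9) in one of the charts, contrary to Step 2.

Finally, the real pairs $(f,a)$ with $f(a)=0$ form an affine space of the same dimension as the space of fields. The pairs for which $Df(a)$ is not hyperbolic, or some $g(a)$ is zero, form a semialgebraic subset of smaller dimension. Its projection has measure zero. ∎

**Corollary 1.** *Fix $n,\delta\ge2$. For almost every $f$ of degree $\delta$, the following holds whenever $\mathcal X=\mathbb R^n$, $\lambda\le0$, and $\mathcal I,\mathcal U$ are bounded and closed at infinity. If a polynomial barrier certificate of degree $d$ exists, then (3) with $\epsilon=0$ has a polynomial solution of degree at most $5d+C$, where $C$ depends only on $n$ and $\delta$.*

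*Proof.* Here $\mathcal I_\infty=\mathcal U_\infty=\emptyset$, and $\mathcal X$ is described by no inequalities. So the conditions of Thm. 3 hold with $S=1$ or $S=x_1$. Apply Prop. 1. ∎

**Corollary 2.** *Fix $n,\delta\ge2$, and fix the numbers and degrees of the polynomials describing $\mathcal X,\mathcal I,\mathcal U$. For almost every instance there is $C$ such that the following holds for all $\lambda$, $\epsilon_e$ and $d$. Every solution of (8) proves safety. If a polynomial or semialgebraic barrier certificate of degree $d$ exists, then (8) has a solution in $\mathcal S_k$ for some $k\le5d+C$.*

*Proof.* Closedness at infinity is generic (cf. [7]). Indeed, by Sard's theorem, for almost all leading forms, those that vanish at any given point of $\mathbb E$ have independent gradients there. Every point of $\mathcal K_\infty$ is then a limit of points of $\mathbb E$ where all these forms are positive, and hence a limit of points of $\iota(\mathcal K)$.

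This applies to $\mathcal X$, $\mathcal I$, $\mathcal U$ and $\mathcal I\cap\mathcal U$. If a certificate exists, the last set is empty, so $\mathcal I_\infty\cap\mathcal U_\infty=\emptyset$. Prop. 1 and Fubini's theorem supply the other hypotheses of Thm. 4. ∎

## 7 Conclusion

The characterization of Wu et al. needs one tolerance for soundness and another for completeness. We have shown that zero tolerance serves both purposes for almost all polynomial systems of dimension and degree at least two, once the template degree is raised from $d$ to at most $5d+C$. Under the conditions of Thm. 3, this holds for their polynomial constraints as they stand. For almost every choice of sets, it holds with semialgebraic templates on the trimmed domain.

Our bound concerns the template. It does not bound the degrees of the sum-of-squares multipliers, and we have not optimized $C$. Many structured models are degenerate in our sense, for example those whose leading part vanishes along a line. Example 2 shows that completeness can fail for degenerate systems, and we leave open which of them retain it.
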